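# Convergence of Online Gradient Method with Momentum for BP Neural Network under Arbitrarily Slow Decay of the Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan and Xie studied the online gradient method with momentum for the two-layer BP neural network, using learning rates of order $1/m$ and assuming a finite stationary point set. We prove that, for inputs spanning the space, this set is automatically finite when the activation is the arctangent, the Gudermannian or the error function. For the logistic function and tanh, the same holds for all targets when the inputs lie outside an algebraic hypersurface. In these cases the training outputs converge for every sample order and every learning rate with $\eta_m\to0$ and $\sum\eta_m=\infty$, without any boundedness assumption. For targets in the range of the activation, we also obtain boundedness and convergence of the weights. The finiteness argument extends to networks with a hidden layer.

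## 1. Introduction

BP neural networks are commonly trained one sample at a time, with a momentum term and with the samples rearranged in each cycle. Such a method is called weakly convergent if the gradient of the error tends to zero, and strongly convergent if the weights tend to a stationary point.

N.M. Zhang [2] treated the two-layer network with a fixed sample order. Pan and Xie [1] allowed the order to vary. Their learning rate is of order $1/m$, and their strong convergence theorem assumes finitely many stationary points. W. Wu et al. [3] treated square summable learning rates, assuming bounded weights and a condition on the stationary set.

The strongest related results that we know concern general finite sums. X. Li et al. [4] proved convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality, for rates $m^{-\gamma}$ with $1/2<\gamma\le1$. J. Qiu et al. [5] included constant momentum, proving weak convergence when $\sum\eta_m^3<\infty$ and an iterate convergence theorem for definable objectives. Mordukhovich and Pérez-Aros [6] proved convergence given an accumulation point and a tail summability condition. They also showed that $\sum\eta_m^3<\infty$ alone does not suffice. All these results restrict how slowly the rate may decay. Moreover, no theorem of this generality can exclude escape to infinity, and the error of a sigmoid network is not coercive.

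We use the structure of the network to remove the summability conditions and the assumptions of finiteness and boundedness. The main step shows that the outputs cannot vary along a curve of stationary points. Sontag [7] obtained finiteness of stationary sets for generic data, whereas Theorem 3.2(a) below has no exceptional data. Our tool is the method of differential forms of Ax [8] and Rosenlicht [9]. The boundedness argument extends the perceptron cycling theorem of Block and Levin [10] to momentum; see also Meshulam [11]. The use of Sard's theorem follows the ODE method [12], and the auxiliary sequence $z^k$ is standard [5].

Section 2 describes the algorithm and Section 3 states the results. Section 4 contains the proofs, and Section 5 concludes.

## 2. Online gradient method with momentum for two-layer BP neural network

Let $g\in C^\infty(\mathbb R)$ be the activation function and $\{(\xi^j,o^j)\}_{j=1}^J\subset\mathbb R^n\times\mathbb R$ the training set. The output on sample $j$ is $g(w\cdot\xi^j)$. Put
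$$g_j(t)=\tfrac12(g(t)-o^j)^2,\qquad f_j(w)=g_j(w\cdot\xi^j),\qquad E=\sum_{j=1}^Jf_j .$$

Cycle $m=0,1,\dots$ uses a learning rate $\eta_m>0$ and an arbitrary permutation $\pi_m$ of the samples. Given $w^{-1}$ and $w^0$, write $\Delta w^k=w^k-w^{k-1}$. For $k=mJ+j$ with $1\le j\le J$, the update is
$$\Delta w^k=G^k+\tau_k\Delta w^{k-1},\qquad G^k=-\eta_m\nabla f_{\pi_m(j)}(w^{k-1}).\tag{1}$$
We allow either of two momentum rules:

- **(M1)** $\tau_k=\beta$ for a constant $\beta\in[0,1)$.
- **(M2)** $\tau_k\ge0$ and $\tau_k\|\Delta w^{k-1}\|\le\eta_m^2\|\nabla f_{\pi_m(j)}(w^{mJ})\|$. In this case we set $\beta=0$.

The adaptive rule of [1] satisfies (M2).

The particular activations considered are $\arctan t$, the Gudermannian $\operatorname{gd}t=2\arctan e^t-\pi/2$, the error function $\operatorname{erf}t$, and the logistic function $1/(1+e^{-t})$. Replacing $g(t)$ by $a+bg(ct)$ with $b,c>0$ amounts to rescaling the data and the error. In particular, tanh is covered together with the logistic function.

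## 3. Main results

The first two assumptions are those of [1].

**Assumption (A1).** The functions $g,g',g''$ are bounded.

**Assumption (A2).** The set $\Omega=\{w:\nabla E(w)=0\}$ is finite.

**Assumption (A3).** $\eta_m\to0$ and $\sum_m\eta_m=\infty$.

**Assumption (A4).** $g'>0$ on $\mathbb R$.

**Theorem 3.1.** Suppose that (A1) and (A3) hold and that $g$ has limits at $\pm\infty$. Then $E(w^k)$ converges and $\nabla E(w^k)\to0$.

For $I\subset\{1,\dots,J\}$, define
$$E_I=\sum_{j\in I}f_j,\qquad S_I=\{(w\cdot\xi^j)_{j\in I}:\nabla E_I(w)=0\}.$$
If the inputs span $\mathbb R^n$, then $S_{\{1,\dots,J\}}$ is in bijection with $\Omega$. For such inputs, parts (a) and (b) of the next theorem prove (A2).

**Theorem 3.2.**

(a) If $g$ is $\arctan$, $\operatorname{gd}$ or $\operatorname{erf}$, then every $S_I$ is finite, for every training set.

(b) Let $g$ be logistic. There is a nonzero integer polynomial $P$ in the entries of the inputs, depending only on $n$ and $J$, such that whenever $P\ne0$, every $S_I$ is finite for all targets. The same holds if the last entry of each input is fixed at $1$ to represent a threshold, with $P$ a polynomial in the other entries.

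(c) For any $g$ satisfying (A4) and any inputs, every $S_I$ is countable for almost all targets.

**Theorem 3.3.** Suppose that (A1), (A3) and (A4) hold and that every $S_I$ is countable, as in each case of Theorem 3.2. Then each $w^k\cdot\xi^j$ has a limit in $[-\infty,\infty]$, so all training outputs converge. Let $I$ be the set of samples with a finite limit. The orthogonal projection of $w^k$ onto $\operatorname{span}\{\xi^j:j\in I\}$ converges to a stationary point of $E_I$.

**Theorem 3.4.** Suppose that (A1), (A3) and (A4) hold, all targets lie in $g(\mathbb R)$, and $\Delta w^0$ lies in the span of the inputs. Under (M2), suppose also that $g''/g'$ is bounded. Then $\{w^k\}$ is bounded. Moreover,
$$\lim_{k\to\infty}w^k=w^*,\qquad\nabla E(w^*)=0$$
in each of the following cases:

(i) every $S_I$ is countable, as in each case of Theorem 3.2;

(ii) (A2) holds;

(iii) $g$ is real analytic and $\eta_m=O(m^{-\gamma})$ for some $\gamma>1/2$.

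The ratio $g''/g'$ is bounded for the logistic function, tanh, arctan and gd. For erf, Theorem 3.4 applies with (M1).

Finally, consider a three-layer network with $N$ hidden units and outputs
$$y_j=\sum_{i=1}^Nv_i\,g(w_i\cdot\xi^j).\tag{2}$$
All the weights $(v_i,w_i)$ are trained by (1), with $f_j=\frac12(y_j-o^j)^2$. Here (A2) typically fails, because splitting a hidden unit into two identical ones produces lines of stationary points.

**Theorem 3.5.** Let $g$ be $\arctan$, $\operatorname{gd}$ or $\operatorname{erf}$. For every $N$ and every training set, the output vector (2) takes only finitely many values on the stationary set. Under (A3), it converges to one of these values along every bounded run.

**Remark 3.6.** The hypotheses have the following roles.

*Learning rate.* Neither part of (A3) can be omitted. Under (M1), convergence of the weights forces $G^k\to0$, and hence $\eta_m\to0$ unless every sample gradient vanishes at the limit. If $\sum\eta_m<\infty$ and $\Delta w^0=0$, the total displacement is bounded independently of $w^0$. A run starting far from a finite $\Omega$ then cannot approach it.

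*Targets.* Take the logistic function and the single sample $\xi=o=1$. Then $\Omega$ is empty, so (A1) and (A2) hold but there is no stationary limit. Thus [1, Theorem 3.2] needs an additional hypothesis, such as the condition on the targets in Theorem 3.4.

*Stationary sets.* Countability cannot be dropped for general smooth sigmoids. Take $n=1$, $\xi^j=j$ and $o^j=10j$ for $j=1,2,3$. For $x=w-1\in[-0.1,0.1]$, prescribe
$$f_1=1+x+x^2/2,\qquad f_2=1+x-x^2/2,\qquad f_3=1-2x$$
by setting $g(w)=10+\sqrt{2f_1}$, $g(2w)=20+\sqrt{2f_2}$ and $g(3w)=30-\sqrt{2f_3}$. Extend $g$ so that (A1) and (A4) hold and its range contains the targets. Without momentum, the order $(1,3,2)$ sends $x$ to $x+\eta_m^2(1-x)$, and the order $(2,3,1)$ sends it to $x-\eta_m^2(1+x)$. If $\eta_m\le0.01$ and $\sum\eta_m^2=\infty$, then starting at $x=0$ and switching between these orders makes $x$ pass both $0.05$ and $-0.05$ infinitely often.

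## 4. Proofs

The letters $C,c$ denote positive constants that may change from line to line. In the first two lemmas we assume (A3), that $E$ is bounded, and that the $\nabla f_j$ are bounded and Lipschitz. These bounds follow from (A1). For a bounded run of (2), they hold on a large ball, which suffices.

**Lemma 4.1.** Put
$$z^k=w^k+\frac{\beta}{1-\beta}\Delta w^k,\qquad T_m=\frac1{1-\beta}\sum_{l<m}\eta_l,\qquad \delta_m=\eta_m+\max_{0\le j\le J}\|\Delta w^{mJ+j}\|.$$
Let $u$ be the piecewise linear curve with $u(T_m)=z^{mJ}$. Then $\delta_m\to0$, and for $T_m<T<T_{m+1}$ and $0\le j\le J$,
$$\|u(T)-w^{mJ+j}\|\le C\delta_m,\qquad u'(T)=-\nabla E(u(T))+e(T),\qquad\|e(T)\|\le C\delta_m.\tag{3}$$
If $\eta_m=O(m^{-\gamma})$ with $\gamma>0$, then $\delta_m=O(m^{-\gamma})$.

*Proof.* Under either rule, $\Delta w^k=\beta\Delta w^{k-1}+G^k+O(\eta_m^2)$ in cycle $m$. Hence $\|\Delta w^k\|\le\beta\|\Delta w^{k-1}\|+C\eta_m$, which gives both assertions on $\delta_m$. Also,
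$$(1-\beta)(z^k-z^{k-1})=G^k+O(\eta_m^2).$$
This gives the first bound in (3). Summing over the cycle yields
$$u'(T)=-\sum_j\nabla f_{\pi_m(j)}(w^{mJ+j-1})+O(\eta_m),$$
and Lipschitz continuity gives the rest. ∎

Write $\phi(T)=E(u(T))$ and $q(T)=\|\nabla E(u(T))\|$. By (3), almost everywhere,
$$\phi'\le-\tfrac12q^2+\tfrac12\|e\|^2.\tag{4}$$

**Lemma 4.2.** Let $Z$ be the set of limits of $\phi$ along sequences of times tending to infinity on which $q\to0$. If $Z$ has empty interior, then $E(w^k)$ converges and $\nabla E(w^k)\to0$.

*Proof.* If $\phi$ does not converge, choose $a\notin Z$ with $\liminf\phi<a<\limsup\phi$. There is $\kappa>0$ such that, at large times, $|\phi-a|\le\kappa$ implies $q\ge\kappa$. Since $e\to0$, (4) gives $\phi'<0$ at almost all sufficiently large such times. Thus $\phi$ eventually cannot cross $a$ upwards, a contradiction.

So $\phi$ converges, and (4) gives $\int_T^{T+1}q^2\to0$. Since $q$ is Lipschitz, $q\to0$. Now use the first bound in (3). ∎

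**Lemma 4.3.** Assume (A1) and that $g$ has limits at $\pm\infty$. Suppose that $\nabla E(x^i)\to0$ and $x^i\cdot\xi^j\to t_j\in[-\infty,\infty]$ for every $j$. Let $I=\{j:t_j\in\mathbb R\}$. Then the projections of $x^i$ onto $\operatorname{span}\{\xi^j:j\in I\}$ converge to a stationary point $\bar x$ of $E_I$, and
$$E(x^i)\to E_I(\bar x)+\sum_{j\notin I}g_j(t_j).$$

*Proof.* The projection is a linear function of $(x^i\cdot\xi^j)_{j\in I}$, so it converges. Since $g$ has finite limits and $g''$ is bounded, $g'(t)\to0$ as $|t|\to\infty$. Therefore $\nabla f_j(x^i)\to0$ for $j\notin I$, and the assertions follow by continuity. ∎

We next prepare the proof of finiteness. Let $\mathbb F$ be the field of germs at $s=0$ of complex meromorphic functions, with derivation $D=d/ds$, also denoted by a dot. Let $\Lambda$ be the $\mathbb F$-vector space of Kähler differentials of $\mathbb F$ over $\mathbb C$. It is generated by symbols $da$, subject only to $\mathbb C$-linearity and the product rule. The chain rule therefore holds for algebraic functions, but $d(e^t)-e^t\,dt$, for example, need not vanish.

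We use the following standard facts (see [8, 9]).

- Elements of $\mathbb F$ are algebraically dependent over $\mathbb C$ exactly when their differentials are linearly dependent over $\mathbb F$.
- The $\mathbb F$-linear functionals on $\Lambda$ are the contractions $\iota_\partial(a\,db)=a\,\partial b$, where $\partial$ is a derivation of $\mathbb F$ over $\mathbb C$.
- The Lie derivative $L_\partial=\iota_\partial d+d\iota_\partial$ satisfies $L_\partial(a\omega)=(\partial a)\omega+aL_\partial\omega$.

Call $\omega\in\Lambda$ *invariant* if $L_D\omega=0$. In particular, $\omega$ is invariant if $d\omega=0$ and $\iota_D\omega=0$.

**Lemma 4.4 (Ax, Rosenlicht).**

(i) Invariant forms that are linearly independent over $\mathbb C$ are linearly independent over $\mathbb F$. Consequently, if $\sum a_i\omega_i=0$ with $\omega_i$ invariant and $a_i$ holomorphic, then $\sum a_i(\sigma)\omega_i=0$ for every sufficiently small number $\sigma$.

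(ii) Suppose that $\sum\lambda_i\,dX_i/X_i+dY=0$, where $\lambda_i\in\mathbb C$, $X_i\in\mathbb F\setminus\{0\}$ and $Y\in\mathbb F$. Then $Y$ is constant. If the $\lambda_i$ are linearly independent over $\mathbb Q$, every $X_i$ is constant too.

*Proof.* (i) Take a shortest nontrivial $\mathbb F$-linear relation, normalized to have one coefficient equal to $1$. Applying $L_D$ gives a shorter relation, so all the coefficients are constant. This proves the first claim. For the second, expand the $\omega_i$ in a $\mathbb C$-basis of their span. The resulting coefficient germs vanish and can be evaluated at $\sigma$.

(ii) For $\mathbb Q$-independent $\lambda_i$, this is [9, Proposition 4]. In general, express the $\lambda_i$ in a basis of the additive group they generate, and replace the $X_i$ by the corresponding monomials. ∎

The following lemma is the main step.

**Lemma 4.5.** Let $g$ be $\arctan$, $\operatorname{gd}$ or $\operatorname{erf}$. Let $w(s)$ be a real analytic curve germ, $\zeta^\alpha$ finitely many fixed real vectors, and $c_\alpha(s)$ real analytic germs. Put
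$$t_\alpha=w\cdot\zeta^\alpha,\qquad h_\alpha=g(t_\alpha),\qquad b_\alpha=c_\alpha g'(t_\alpha).$$
Suppose that
$$\sum_\alpha b_\alpha\zeta^\alpha=0,\qquad\sum_\alpha c_\alpha\,dh_\alpha=0\ \text{ in }\Lambda.\tag{5}$$
Then $\sum_\alpha\dot c_\alpha(0)\dot h_\alpha(0)=0$.

*Proof.* Put $\omega_\alpha=dh_\alpha-g'(t_\alpha)\,dt_\alpha$. The first equation in (5) gives $\sum b_\alpha\,dt_\alpha=0$, so
$$\sum_\alpha c_\alpha\omega_\alpha=0.\tag{6}$$
We shall show that, for every small real $\sigma$,
$$\sum_\alpha c_\alpha(\sigma)h_\alpha(s)\ \text{ is independent of }s.\tag{7}$$
Differentiating in $s$ and then in $\sigma$ proves the lemma.

*The arctangent.* With $X_\alpha=(t_\alpha-\mathrm i)/(t_\alpha+\mathrm i)$, we have
$$\omega_\alpha=dh_\alpha-\frac1{2\mathrm i}\frac{dX_\alpha}{X_\alpha}.$$
These forms are closed and annihilated by $\iota_D$, hence invariant. Lemma 4.4(i) gives $\sum c_\alpha(\sigma)\omega_\alpha=0$, and Lemma 4.4(ii) gives (7).

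*The Gudermannian.* Put $X_\alpha=e^{t_\alpha}$ and
$$\theta_\alpha=\frac{dX_\alpha}{X_\alpha}-dt_\alpha,\qquad\psi_\alpha=dh_\alpha-\frac{2\,dX_\alpha}{1+X_\alpha^2}.$$
Both forms are invariant, and $\omega_\alpha=\psi_\alpha+g'(t_\alpha)\theta_\alpha$. By (6) and Lemma 4.4(i),
$$\sum_\alpha\bigl(c_\alpha(\sigma)\psi_\alpha+b_\alpha(\sigma)\theta_\alpha\bigr)=0.$$
As above, $dX_\alpha/(1+X_\alpha^2)$ is a constant multiple of a logarithmic differential. Lemma 4.4(ii) therefore shows that $\sum c_\alpha(\sigma)h_\alpha-\sum b_\alpha(\sigma)t_\alpha$ is constant. The second sum is zero by (5), so (7) holds.

*The error function.* Discard the indices for which $t_\alpha$ is constant, since they affect neither (6) nor (7). Put
$$X_\alpha=g'(t_\alpha)=\frac2{\sqrt\pi}e^{-t_\alpha^2},\qquad\theta_\alpha=\frac{dX_\alpha}{X_\alpha}+d(t_\alpha^2),\qquad\psi_\alpha=\omega_\alpha-h_\alpha\theta_\alpha.$$
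Direct calculation gives
$$\iota_D\theta_\alpha=\iota_D\psi_\alpha=0,\qquad d\theta_\alpha=0,\qquad d\psi_\alpha=\theta_\alpha\wedge\psi_\alpha.\tag{8}$$
Thus $\theta_\alpha$ and $\psi_\alpha$ are invariant. Let $\Theta$ be the $\mathbb C$-span of the $\theta_\alpha$, and fix $\sigma$. By (6) and Lemma 4.4(i),
$$\sum_\alpha c_\alpha(\sigma)\psi_\alpha\in\Theta.\tag{9}$$

Put two indices in the same class if $t_\alpha^2-t_{\alpha'}^2$ is constant. Within a class $A$, all the $\theta_\alpha$ equal one form $\theta_A$. By Lemma 4.4(ii), the forms $\theta_A$ are nonzero and distinct. On the $\mathbb C$-span of all the $\theta_\alpha$ and $\psi_\alpha$, choose a $\mathbb C$-linear functional taking distinct nonzero values $a_A$ at the $\theta_A$. By Lemma 4.4(i), it extends to an $\mathbb F$-linear functional $\iota_\partial$ on $\Lambda$.

Choose constants $\lambda_A$ so that
$$\Psi_A=\sum_{\alpha\in A}c_\alpha(\sigma)\psi_\alpha-\lambda_A\theta_A$$
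satisfies $\iota_\partial\Psi_A=0$. By (8),
$$L_\partial\Psi_A=\iota_\partial(\theta_A\wedge\Psi_A)=a_A\Psi_A,$$
whereas $L_\partial$ vanishes on $\Theta$. Eigenvectors with distinct eigenvalues are independent, so (9) forces $\Psi_A=0$ for every $A$.

Fix $A$ and $\alpha_0\in A$. Write $x=t_{\alpha_0}^2$ and $X=X_{\alpha_0}$. For $\alpha\in A$ we have $t_\alpha^2=x+k_\alpha$ and $X_\alpha=\kappa_\alpha X$, with constants $k_\alpha,\kappa_\alpha$. Put
$$\ell=\sum_{\alpha\in A}c_\alpha(\sigma)\kappa_\alpha t_\alpha,\qquad R=\frac1X\Bigl(\lambda_A+\sum_{\alpha\in A}c_\alpha(\sigma)h_\alpha\Bigr).$$
The equation $\Psi_A=0$ becomes $dR=R\,dx+d\ell$. The germ $x$ is nonconstant and $\ell$ is algebraic over $\mathbb C(x)$. Hence $dR$ is a multiple of $dx$, so $R$ is also algebraic over $\mathbb C(x)$, and
$$\frac{dR}{dx}-R=\frac{d\ell}{dx}.\tag{10}$$

Take a finite Galois extension of $\mathbb C(x)$ containing $R$ and these $t_\alpha$. Its Galois group commutes with $d/dx$ and acts on each $t_\alpha$ by a sign character. Two of these characters agree exactly when $(x+k_\alpha)(x+k_{\alpha'})$ is a square in $\mathbb C(x)$, that is, when $t_{\alpha'}=\pm t_\alpha$.

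Project (10) onto the eigenspace of the character of $t_\alpha$, which is $\mathbb C(x)t_\alpha\subset\mathbb C(t_\alpha)$. The component of $\ell$ is $\mu t_\alpha$ for a constant $\mu$. The component of $R$ is $\rho(t_\alpha)$ for a rational function $\rho$. We obtain
$$\rho'(t)-2t\rho(t)=\mu.$$
A finite pole of $\rho$ would give a pole on the left, and a nonzero polynomial $\rho$ would give a polynomial of positive degree. Thus $\rho=0$ and $\mu=0$.

All components of $\ell$ vanish, so $\ell=0$. Consequently $\sum_{\alpha\in A}c_\alpha(\sigma)\dot h_\alpha=X\dot\ell=0$. Summing over the classes proves (7). ∎

**Lemma 4.6.** Let $g$ be logistic. Suppose that the entries of the inputs, apart from a threshold entry $1$ if present, are algebraically independent over $\mathbb Q$. For any targets and any $I$, the vector $t=(w\cdot\xi^j)_{j\in I}$ is constant along every real analytic curve germ of stationary points of $E_I$.

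*Proof.* For $j\in I$, put $r_j=g(t_j)-o^j$, $b_j=r_jg'(t_j)$ and $X_j=e^{t_j}$. The error $E_I$ is constant along the curve, and $g(t_j)=X_j/(1+X_j)$. Hence
$$0=\sum r_j\,dr_j=\sum b_j\,dX_j/X_j.$$
Stationarity gives $\sum b_j\xi^j=0$, and so $\sum b_j\,dt_j=0$. By Lemma 4.4(i),
$$\sum b_j(\sigma)\bigl(dX_j/X_j-dt_j\bigr)=0$$
for every small real $\sigma$. Write $b(\sigma)=\sum_i\lambda_i\nu_i$, with integer vectors $\nu_i$ and $\mathbb Q$-independent real numbers $\lambda_i$. By Lemma 4.4(ii), each $e^{\nu_i\cdot t}$ is constant, and hence so is $\nu_i\cdot t$.

Let $W$ be the real span of all integer vectors $\nu$ for which $\nu\cdot t$ is constant. In the threshold case, intersect this space with $(1,\dots,1)^\perp$. In both cases $W$ has a rational basis and contains every $b(\sigma)$; in the threshold case we use that stationarity gives $\sum b_j=0$. If $b\equiv0$, then $r\equiv0$ and $t$ is constant. So assume $b\not\equiv0$.

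Let the rows of a rational matrix $Q$ form a basis of $W$. Let $\Xi$ have as rows the inputs indexed by $I$, without the threshold entry, and let $\hat w$ be the corresponding weights. Since $Q$ has full row rank, a maximal minor of $Q\Xi$ is a nonzero rational polynomial in the entries of $\Xi$. Thus $Q\Xi$ has maximal rank. Its rows are dependent, since $b(\sigma)^{\mathsf T}\Xi=0$ for some nonzero $b(\sigma)\in W$. Its columns are therefore independent, and $0=Q\dot t=Q\Xi\,D\hat w$ shows that $\hat w$ is constant.

Only the threshold can still vary. If it does, then for some real constants $k_j$ the rational function
$$\sum_{j\in I}\Bigl(\frac{Y}{Y+e^{-k_j}}-o^j\Bigr)^2$$
is constant on an interval of values of $Y$. But it has a double pole at each $-e^{-k_j}$, because all contributions to the leading coefficient there are positive. This is a contradiction. ∎

The last lemma supplies a substitute for coercivity. Let $\mathcal F$ be the finite family of subspaces $\{w:w\cdot\xi^j=0\text{ for }j\in I\}$, including $\mathbb R^n$. Let $P_F$ denote the orthogonal projection onto $F$.

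**Lemma 4.7.** Given $R>0$, there are numbers $0=\rho_0<\dots<\rho_n$ such that
$$\Phi(w)=\max_{F\in\mathcal F}\bigl(\|P_Fw\|^2+\rho_{\operatorname{codim}F}\bigr)$$
has the following property. If $F$ attains the maximum at $w$, $x=P_Fw$ and $x\cdot\xi^j\ne0$, then $|w\cdot\xi^j|\ge R$ and $w\cdot\xi^j$ has the sign of $x\cdot\xi^j$.

*Proof.* We may assume that some input is nonzero. Let $a$ be the least nonzero value of $\|P_F\xi^j\|$ over all $F$ and $j$, and let $M=\max_j\|\xi^j\|$. Choose the $\rho_d$ successively so that
$$a\sqrt{\rho_{d+1}-\rho_d}\ge R+M\sqrt{\rho_d}.$$
Suppose that $F$ attains the maximum and has codimension $d$. Comparison with $\mathbb R^n$ gives $\|w-x\|^2\le\rho_d$. If $x\cdot\xi^j\neq0$, then $F\cap(\xi^j)^\perp$ has codimension $d+1$, and comparison with it gives
$$\frac{(x\cdot\xi^j)^2}{\|P_F\xi^j\|^2}\ge\rho_{d+1}-\rho_d.$$
Thus $|x\cdot\xi^j|\ge R+|(w-x)\cdot\xi^j|$, which proves the claim. ∎

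**Proof of Theorem 3.1.** Pass to subsequences and apply Lemma 4.3. This shows that $Z$ lies in finitely many translates of the sets of critical values of the functions $E_I$. These sets have measure zero by Sard's theorem, so Lemma 4.2 applies. ∎

**Proof of Theorem 3.2.** We use three published facts.

1. A real analytic subset of Euclidean space is a countable union of connected real analytic submanifolds [13].
2. The real field expanded by $\exp$, $\arctan$ and $\operatorname{erf}$ is o-minimal [14]. In particular, its countable definable sets are finite.
3. Every set definable in the real exponential field is a finite union of connected real analytic submanifolds [15].

By the first two facts, $S_I$ is finite provided that the outputs have zero derivative along every analytic curve of stationary points of $E_I$.

(a) Along such a curve, put $r_j=g(w\cdot\xi^j)-o^j$ for $j\in I$. Since $\sum r_j^2$ is constant, $\sum r_j\,dr_j=0$ in $\Lambda$. Together with stationarity, this is (5) with $c_j=r_j$ and $\zeta^j=\xi^j$. Lemma 4.5 gives $\sum\dot r_j(0)^2=0$, as required.

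(b) Let $B$ be the set of inputs for which some $S_I$ is infinite for some targets. A definable set is infinite exactly when one of its coordinate projections contains an interval. Hence $B$ is definable in the real exponential field. By Lemma 4.6, it is covered by the zero sets of the countably many nonzero integer polynomials.

Decompose $B$ into finitely many connected analytic manifolds. On each of them, Baire's theorem shows that one of these polynomials vanishes on a nonempty open subset. By analyticity, it vanishes on the whole manifold. Take $P$ to be the product of the polynomials so obtained.

(c) Let $V=\operatorname{span}\{\xi^j:j\in I\}$. The map $(w,o)\mapsto\nabla E_I(w)$ from $V\times\mathbb R^J$ to $V$ is a submersion, since its derivative in $o^j$ is $-g'(w\cdot\xi^j)\xi^j$ for $j\in I$. By parametric transversality, for almost every $o$ its zeros in $V$ are nondegenerate, hence countable. This is the usual genericity argument; compare [7]. ∎

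**Proof of Theorem 3.3.** The output vectors are bounded and their successive differences tend to zero. Their set of limit points is therefore connected. By Theorem 3.1 and Lemma 4.3, each limit point is determined by a set $I$, an element of $S_I$, and a sign for each $j\notin I$. So the limit set is also countable, and must be a single point.

Since $g$ extends to a homeomorphism of $[-\infty,\infty]$ onto a closed interval, every $w^k\cdot\xi^j$ has a limit. Lemma 4.3 gives the last assertion. ∎

**Proof of Theorem 3.4.** All increments lie in the span of the inputs, so we may assume that this span is $\mathbb R^n$. Choose $R_0$ with $g(-R_0)<o^j<g(R_0)$ for all $j$. For $|t|\ge R_0$, the derivative $g_j'(t)$ has the sign of $t$, and $|g(t)-o^j|\ge c$.

Take $\Phi$ from Lemma 4.7 with $R=R_0+1$. We claim that
$$\Phi(z^k)\le\Phi(z^{k-1})\quad\text{for all large }k.\tag{11}$$
Let $w$ be any point of the segment $[z^{k-1},z^k]$, let $F$ attain the maximum at $w$, and put $x=P_Fw$. The right derivative of $\Phi$ along the segment is the largest of the numbers $2x\cdot(z^k-z^{k-1})$ over such $F$. It therefore suffices to prove $x\cdot(z^k-z^{k-1})\le0$.

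For large $k$, we have $|(w^l-w)\cdot\xi^j|\le1$ for all $j$ and all $k-2J\le l\le k$. By Lemma 4.7 and the choice of $R_0$,
$$x\cdot G^l\le0\qquad(k-2J<l\le k).\tag{12}$$
Under (M1), $z^k-z^{k-1}=G^k/(1-\beta)$, so the claim follows.

Under (M2), $z^k=w^k$, and we may assume $x\ne0$. Since the inputs span $\mathbb R^n$, some sample $i$ satisfies $|x\cdot\xi^i|\ge c\|x\|$. Let $m$ be the cycle preceding that of step $k$, and let $l$ be the step of cycle $m$ that uses sample $i$. Since $G^l$ is parallel to $\xi^i$, (12) gives
$$x\cdot G^l\le-c\|x\|\|G^l\|.$$
The numbers $w^{mJ}\cdot\xi^i$ and $w^{l-1}\cdot\xi^i$ differ by at most $2$ and have modulus at least $R_0$. Since $\log g'$ is Lipschitz,
$$\|\nabla f_i(w^{mJ})\|\le C\|\nabla f_i(w^{l-1})\|.$$
The momentum term at step $l$ therefore has norm at most $C\eta_m\|G^l\|$. The constants do not depend on $k$ or $x$, so $x\cdot\Delta w^l\le0$ for large $k$. By (1), (12) and the nonnegativity of the momentum coefficients, this inequality persists up to step $k$.

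This proves (11). Since $\Phi(w)\ge\|w\|^2$ and $z^k-w^k\to0$, the weights are bounded.

Their limit set is connected and, by Theorem 3.1, lies in $\Omega$. This proves case (ii). Case (i) follows from Theorem 3.3, because all the limits there are now finite.

Case (iii) follows from boundedness by the usual Łojasiewicz argument (compare [4, 16]). We may assume $\gamma<1$. Then $T_{m+1}=O(m^{1-\gamma})$, so Lemma 4.1 gives $\|e(T)\|\le T^{-1-\varepsilon}$ for some $\varepsilon>0$ and all large $T$. Put $E^*=\lim\phi$ and $H=\phi-E^*+T^{-1-2\varepsilon}$. By (4),
$$H'\le-\tfrac14\bigl(q+T^{-1-\varepsilon}\bigr)^2.$$
Thus $H$ decreases to zero and is positive.

The Łojasiewicz gradient inequality [13], applied on a finite cover of the compact limit set, gives $|\phi-E^*|^\vartheta\le Cq$ at large times for some $\vartheta\in(0,1)$. Increase $\vartheta<1$ so that $\vartheta(1+2\varepsilon)\ge1+\varepsilon$. Then $H^\vartheta\le C(q+T^{-1-\varepsilon})$, and
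$$-(H^{1-\vartheta})'\ge c\bigl(q+T^{-1-\varepsilon}\bigr)\ge c\|u'\|.$$
Hence $u$ has finite length, and $w^k$ converges. ∎

**Proof of Theorem 3.5.** Consider an analytic curve germ of stationary points. Put $r=(y_j-o^j)_j$ and $h_i=(h_{ij})_j$, where $h_{ij}=g(w_i\cdot\xi^j)$. Stationarity means
$$r\cdot h_i=0,\qquad v_i\sum_jr_jg'(w_i\cdot\xi^j)\xi^j=0\qquad(1\le i\le N).\tag{13}$$
Since $E$ is constant along the curve, the first equation gives
$$0=\sum_jr_j\,dy_j=\sum_{i,j}v_ir_j\,dh_{ij}\quad\text{in }\Lambda.$$
Apply Lemma 4.5 to $w=(w_1,\dots,w_N)$, with $c_{ij}=v_ir_j$ and with $\zeta^{ij}$ equal to $\xi^j$ in block $i$ and zero elsewhere. At $s=0$ we obtain
$$\sum_i\bigl(\dot v_i\,r\cdot\dot h_i+v_i\,\dot r\cdot\dot h_i\bigr)=0.\tag{14}$$

The second equation in (13) gives $v_i\,r\cdot\dot h_i\equiv0$. By analyticity, either $v_i\equiv0$ or $r\cdot\dot h_i\equiv0$. In both cases $\dot v_i\,r\cdot\dot h_i=0$. Differentiating $r\cdot h_i=0$ then gives $\dot v_i\,\dot r\cdot h_i=0$. Thus (14) yields, at $s=0$,
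$$\|\dot r\|^2=\sum_i\bigl(\dot v_i\,\dot r\cdot h_i+v_i\,\dot r\cdot\dot h_i\bigr)=0.$$
As in the proof of Theorem 3.2, the set of stationary output vectors is countable and definable, hence finite.

For a bounded run, $Z$ consists of critical values of $E$ and is therefore finite. By Lemma 4.2, every limit point of the weights is stationary. The limit set of the outputs is then connected and finite, so it is a single point. ∎

## 5. Conclusions

For the two-layer network with activation arctan, gd or erf, the training outputs converge for all data and all sample orders, provided only that $\eta_m\to0$ and $\sum\eta_m=\infty$. For the logistic function and tanh, this holds for all targets and all inputs outside an algebraic hypersurface. Under the hypotheses of Theorem 3.4, the weights also converge, with no penalty term and no assumption of boundedness.

Two questions remain open here. We do not know whether the logistic function actually has exceptional inputs; for inputs with $P=0$, Theorem 3.4(iii) still gives strong convergence for targets in its range and rates $O(m^{-\gamma})$ with $\gamma>1/2$. We also do not know whether boundedness can be removed from Theorem 3.5.

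## References

[1] C. Pan, G. Xie, Convergence of online gradient method with momentum for BP neural network.

[2] N.M. Zhang, An online gradient method with momentum for two-layer feedforward neural networks, Appl. Math. Comput. 212 (2009) 488–498.

[3] W. Wu, J. Wang, M. Cheng, Z. Li, Convergence analysis of online gradient method for BP neural networks, Neural Networks 24 (2011) 91–98.

[4] X. Li, A. Milzarek, J. Qiu, Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality, SIAM J. Optim. 33 (2023) 1092–1120.

[5] J. Qiu, B. Ma, A. Milzarek, Random reshuffling with momentum: complexity bounds and last-iterate convergence, arXiv:2404.18452, version of June 2026.

[6] B.S. Mordukhovich, P. Pérez-Aros, Inexact proximal random reshuffling in nonconvex optimization, arXiv:2611.15916 (2026).

[7] E.D. Sontag, Critical points for least-squares problems involving certain analytic functions, with applications to sigmoidal nets, Adv. Comput. Math. 5 (1996) 245–268.

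[8] J. Ax, On Schanuel's conjectures, Ann. of Math. 93 (1971) 252–268.

[9] M. Rosenlicht, On Liouville's theory of elementary functions, Pacific J. Math. 65 (1976) 485–492.

[10] H.D. Block, S.A. Levin, On the boundedness of an iterative procedure for solving a system of linear inequalities, Proc. Amer. Math. Soc. 26 (1970) 229–235.

[11] R. Meshulam, On products of contractions, Discrete Math. 154 (1996) 307–310.

[12] M. Benaïm, Dynamics of stochastic approximation algorithms, Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709 (1999) 1–68.

[13] E. Bierstone, P.D. Milman, Semianalytic and subanalytic sets, Publ. Math. IHÉS 67 (1988) 5–42.

[14] A.J. Wilkie, A theorem of the complement and some new o-minimal structures, Selecta Math. 5 (1999) 397–421.

[15] L. van den Dries, C. Miller, On the real exponential field with restricted analytic functions, Israel J. Math. 85 (1994) 19–56.

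[16] S.-Z. Huang, P. Takáč, Convergence in gradient-like systems which are asymptotically autonomous and analytic, Nonlinear Anal. 46 (2001) 675–698.
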